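# Sharp Rates for the Approximation of Optimal Actuator and Observation Locations on a Finite-Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal locations of actuators and observations are computed in practice from finite-dimensional models. We determine how much performance a location computed from an $n$-dimensional model must lose in the worst case. The systems are time-varying, with finite-dimensional inputs and outputs and a nuclear terminal weight. The model may be tailored to the system, but is chosen before the family of actuators. If it projects the input operators onto a fixed subspace, and these are bounded in the Hölder norm of order $\alpha\in[0,1]$ in time, the optimal worst-case loss is of exact order $n^{-\alpha}$. For input operators that are only continuous in time, convergence can be arbitrarily slow. If the reduction may depend on time, the exact order for bounded measurable input operators is $1/n$. All lower bounds hold for linear advection on a circle. The results are transferred to the Kalman filter and smoother and applied to an advection-diffusion model.

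**Keywords:** Approximation, Kalman filter, Kalman smoother, linear-quadratic control, lower bounds, optimal actuator location

## 1 Introduction

The performance of a controller or an estimator for a distributed system depends on where the hardware is placed. The Riccati equation must be solved for many candidate locations, so the search is carried out on a model of small dimension. It is therefore important to know how large this model has to be.

Gibson [7] developed the approximation theory of integral Riccati equations, and Burns and Rautenberg [3] treated solutions in Schatten classes. Morris [11] proved convergence of optimal actuator locations for time-invariant systems. Wu, Jacob and Elbern [16, Theorems 3.3, 3.6 and 6.4] gave convergence theorems for time-varying systems on a finite horizon and for the Kalman filter and smoother. They require neither a generator nor regularity of the input operators in time, and they give no rate.

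Rates for Riccati operators are known under additional structure. Kroller and Kunisch [10] and Hansen, Stillfjord and Åberg [8] considered parabolic problems, and Aalto [1] assumed smoothness of the state. In Bayesian inversion, Alexanderian et al. [2] placed sensors using low-rank surrogates, and Carere and Lie [4] found optimal low-rank posterior covariances for a given observation operator. On the negative side, Hébrard and Henrot [9] showed that a damper optimized for finitely many modes of a string can be badly placed for the next mode. Fixed subspaces are also known to approximate transported states slowly [13], which motivates moving subspaces [12]. To our knowledge, the best possible dependence of the quality of a location on the model dimension has not been determined.

In this paper we determine it in the nuclear setting of [16]. The error of the Riccati operator in the nuclear norm cannot give the answer, because it is at least a tail sum of eigenvalues and may decay arbitrarily slowly. We study instead the *loss*, which is the true cost of the computed location minus the optimal cost. The model is chosen for the dynamics and the weights, and must then serve every family of actuators in a given bounded class.

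Section 2 sets up the problem. In Section 3 we prove lower bounds for the advection equation. Projection onto any fixed subspace can lose $n^{-\alpha}/40$ for $\alpha$-Hölder input operators, and has no rate for continuous ones. For bounded measurable input operators, no linear reduction beats the order $1/n$. In Section 4 we attain these orders for every system, without spatial smoothness. These models need not satisfy the consistency assumptions of [16]. We show that those assumptions can be met as well for $\alpha>0$, if the state enters the cost only at the final time and the adjoint evolution is strongly continuous and injective with dense range. Section 5 treats the Kalman filter and smoother, and Section 6 treats the advection-diffusion model of [16].

## 2 Loss of approximate optimal actuator locations

Let $X$ be a real separable infinite-dimensional Hilbert space, let $U=\mathbb R^p$, and let $Y$ be finite-dimensional. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the nuclear and Hilbert–Schmidt norms, $\mathbf P_{\mathcal K}$ for the orthogonal projection onto $\mathcal K$, and $(x\otimes y)z=\langle y,z\rangle x$.

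Let $T(t,s)$, $0\le s\le t\le1$, be a mild evolution operator. That is, $T(t,t)=I$, $T(t,r)T(r,s)=T(t,s)$, $T$ is strongly continuous in each variable, and $\lambda=\sup\|T(t,s)\|<\infty$. Consider

$$x(t)=T(t,0)x_0+\int_0^tT(t,s)B(s)u(s)\,ds,$$

$$J=\langle x(1),Gx(1)\rangle+\int_0^1\|C(s)x(s)\|^2+\|u(s)\|^2\,ds,$$

where $B$ and $C$ are bounded and strongly measurable, and $G\ge0$ is nuclear. A coercive control weight can be absorbed into $B$. We call $(T,C,G)$ the *plant*.

Put $Z=X\oplus L^2(0,1;Y)$ and define $\mathcal O_s:X\to Z$ and $\mathcal D_B:L^2(0,1;U)\to Z$ by

$$\mathcal O_sx=\big(G^{1/2}T(1,s)x,\ 1_{[s,1]}C(\cdot)T(\cdot,s)x\big),\qquad \mathcal D_Bu=\int_0^1\mathcal O_sB(s)u(s)\,ds .$$

Then $\|\mathcal O_s\|_2^2\le\lambda^2(\|G\|_1+\|C\|_\infty^2\dim Y)$. The plant is *normalized* if $\|\mathcal O_s\|_2\le1$ for all $s$. This can always be achieved by passing to $(C/\kappa,G/\kappa^2,\kappa B)$, which divides the optimal cost by $\kappa^2$.

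For a bounded measurable vector function $f$ put

$$|f|_0=\sup_s\|f(s)\|,\qquad |f|_\alpha=\max\Big\{|f|_0,\ \sup_{s\ne t}\frac{\|f(t)-f(s)\|}{|t-s|^\alpha}\Big\},\quad 0<\alpha\le1 .$$

If $B$ has columns $b_1,\dots,b_p$, put $|B|_\alpha^2=\sum_i|b_i|_\alpha^2$.

Since $J=\|\mathcal O_0x_0+\mathcal D_Bu\|^2+\|u\|^2$, minimization in $u$ shows that the Riccati operator at time $0$ is

$$\Pi(B)=L^*(I+\mathcal D_B\mathcal D_B^*)^{-1}L=L^*L-L^*\mathcal D_B(I+\mathcal D_B^*\mathcal D_B)^{-1}\mathcal D_B^*L \tag{2.1}$$

with $L=\mathcal O_0$. To cover the smoother as well, we fix any $\sigma\in[0,1]$ and use (2.1) with $L=\mathcal O_\sigma$. The second expression shows that $\Pi(B)$ depends on the plant only through the products $\mathcal O_s^*\mathcal O_t$.

The cost $\ell(B)$ is either $\|\Pi(B)\|$ or $\|\Pi(B)\|_1$. Every result below holds for both choices. For $\Gamma\ge0$ and nuclear $K\ge0$, let $\phi(K,\Gamma)$ be the chosen norm of $K^{1/2}(I+\Gamma)^{-1}K^{1/2}$, or equivalently of $(I+\Gamma)^{-1/2}K(I+\Gamma)^{-1/2}$. Then $\ell(B)=\phi(LL^*,\mathcal D_B\mathcal D_B^*)$, and the resolvent identity gives

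$$|\phi(K,\Gamma)-\phi(K',\Gamma')|\le\|K-K'\|_1+\|K\|_1\|\Gamma-\Gamma'\|. \tag{2.2}$$

**Definition 2.1.** A *model of order $n$* is a plant $(T_n,C_n,G_n)$ on a Euclidean space $X_n$ of dimension at most $n$, together with a bounded strongly measurable $W:[0,1]\to\mathcal L(X,X_n)$. Its cost $\ell_n(B)$ is the cost of this plant with input operator $W(\cdot)B(\cdot)$. It is a *projection model* if $X_n\subset X$ and $W=\mathbf P_n:=\mathbf P_{X_n}$.

A sequence of projection models, the $n$-th of order $n$, is *admissible* if

1. $C_n=C\mathbf P_n$ and $\|G_n\mathbf P_n-G\|_1\to0$;
2. the $T_n$ are uniformly bounded;
3. $T_n(t,s)\mathbf P_n\to T(t,s)$ and $T_n(t,s)^*\mathbf P_n\to T(t,s)^*$ strongly for all $s\le t$.

Admissible sequences satisfy all assumptions on the approximations in [16, Theorem 3.6].

**Definition 2.2.** A *location family* is a family $\{B_r\}$, indexed by a compact set and continuous in $r$ for $|\cdot|_0$. The *loss* of a model on this family is

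$$\max\big\{\ell(B_{\hat r_n})-\min_r\ell(B_r)\ :\ \hat r_n\text{ minimizes }r\mapsto\ell_n(B_r)\big\}.$$

The extrema exist by (2.2). For a normalized plant the loss is at most $1$. If $|\ell(B_r)-\ell_n(B_r)-\gamma|\le\varepsilon$ for all $r$ and some constant $\gamma$, the loss is at most $2\varepsilon$.

## 3 Lower bounds for the loss

In this section $X=L^2(\mathbb R/\mathbb Z)$, $S(t)f=f(\cdot-t)$, $T(t,s)=S(t-s)$, $C=0$ and $p=1$. The plant is normalized when $\|G\|_1\le1$. We denote the constant function by $\mathbf 1$.

For a unit vector $h\perp\mathbf 1$, the *plant generated by $h$* has $G=g\otimes g$ with $g=(\mathbf 1+h)/\sqrt2$. Then $\mathcal O_s=g\otimes S(s)g$, and (2.1) gives

$$\ell(b)=\frac1{1+q(b)},\qquad q(b)=\frac12\int_0^1\langle b(s),\mathbf 1+S(s)h\rangle^2ds. \tag{3.1}$$

For a finite set $F$ of positive integers, let $\mathcal V_F$ be the span of $\cos2\pi kx$ and $\sin2\pi kx$, $k\in F$. Put $h_F=\sqrt{2/|F|}\sum_{k\in F}\cos2\pi kx$. Orthogonality in time gives

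$$\int_0^1S(s)h_F\otimes S(s)h_F\,ds=\frac{\mathbf P_{\mathcal V_F}}{2|F|}. \tag{3.2}$$

Averaging over translates in this way is a classical tool for $n$-widths [14]. We use it to build two positions of one actuator which the model cannot tell apart.

**Lemma 3.1.** *Let $F$ consist of at least $n$ odd integers, the largest being $\nu$. Consider the plant generated by $h$, where $\mathbf P_{\mathcal V_F}h=\kappa h_F$ with $\kappa>0$. For every subspace $X_n$ of dimension at most $n$ and every $\alpha\in[0,1]$, there is $b$ with $|b|_\alpha\le1$ such that*

$$\mathbf P_nS(\tfrac12)b=\mathbf P_nb,\qquad \ell(S(\tfrac12)b)-\ell(b)\ge\kappa\nu^{-\alpha}/20 .$$

*Proof.* The space $\mathcal K=\mathcal V_F\cap X_n^\perp$ has dimension at least $|F|$. Put $\Delta(s)=\mathbf P_{\mathcal K}S(s)h_F$. Then $\|\Delta(s)\|\le1$, and $\int_0^1\|\Delta\|^2ds\ge\frac12$ by (3.2). Since $\|h_F'\|\le2\pi\nu$,

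$$\|\Delta(t)-\Delta(s)\|\le\min\{2,2\pi\nu|t-s|\}\le2\pi\nu^\alpha|t-s|^\alpha .$$

Let $\varepsilon=\nu^{-\alpha}/(2\pi)$ and $b_\pm=\frac12\mathbf 1\pm\varepsilon\Delta$. Then $|b_\pm|_\alpha\le1$ and $\mathbf P_nb_+=\mathbf P_nb_-$. The frequencies are odd, so $S(\frac12)b_+=b_-$.

Moreover, $\langle b_\pm(s),\mathbf 1+S(s)h\rangle=\frac12\pm\varepsilon\kappa\|\Delta(s)\|^2$. Hence $q(b_\pm)\le\frac14$ and $q(b_+)-q(b_-)\ge\varepsilon\kappa/2$. By (3.1),

$$\ell(b_-)-\ell(b_+)\ge\tfrac8{25}\varepsilon\kappa\ge\kappa\nu^{-\alpha}/20 .\qquad\square$$

We call $B_r=S(r)b$, $r\in\{0,\frac12\}$, the *two-site family* of $b$.

**Theorem 3.2.** *For each $n$ there is a normalized advection plant with $G$ of rank one, such that every projection model of order $n$ has*

1. *for each $\alpha\in[0,1]$, loss at least $n^{-\alpha}/40$ on some two-site family with $|b|_\alpha\le1$;*
2. *loss at least $1/(4n+1)$ on some family of time-independent input operators of norm at most $1$.*

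*There is also a single such plant for which statement 1 holds for all $n$, with the bound $n^{-\alpha}/(160\log_2(8n))$.*

*Proof.* Take $F=\{1,3,\dots,2n-1\}$ and $h=h_F$. In Lemma 3.1 both sites minimize $\ell_n$, which gives statement 1.

For statement 2, take a unit vector $v\in\mathcal V_F\cap X_n^\perp$ and $B_r=rv$, $r\in[0,1]$. Every $r$ minimizes $\ell_n$, whereas $q(rv)=r^2/(4n)$ by (3.2).

For the last assertion, let $F_j$ be the set of the $2^j$ odd integers between $2^{j+1}$ and $2^{j+2}$, and put

$$h=\sum_{j\ge0}\big((j+1)(j+2)\big)^{-1/2}h_{F_j}.$$

Apply Lemma 3.1 to $F_j$ with $j=\lceil\log_2n\rceil$. Then $\nu\le8n$ and $\kappa\ge1/\log_2(8n)$. $\square$

A rule for breaking ties does not help in statement 1. Replacing $b$ by $S(\frac12)b$ exchanges the good and the bad site without changing the data seen by the model.

Next we show that without Hölder continuity there is no rate, even for one plant and one family.

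**Theorem 3.3.** *Let $\frac1{16}\ge r_1>r_2>\dots\to0$. There is a normalized advection plant with the following property. For every sequence of projection models, the $n$-th of order $n$, there is a location family $\{B_r\}_{r\in[0,r_1]}$, continuous in time and with $|B_r|_0\le1$, such that*

$$\ell(B_r)\ge\ell(B_0)+r/3,$$

*while for every $n$ the $n$-th model has an optimal location $\hat r_n\ge r_n$. If $\ell_n(B)\to\ell(B)$ for every constant $B$, then for large $n$ all its optimal locations satisfy $\hat r_n\ge r_n$.*

*Proof.* Take disjoint sets $F_j$ with $|F_j|=j^2$, and weights $w_j>0$ with $\sum_{j\ge m}w_j=\sqrt{r_m/r_1}$ for all $m\ge1$. Consider the plant generated by $h=\sum_j\sqrt{w_j}\,h_{F_j}$.

Let $\mathcal K_m=(\mathbb R\mathbf 1+X_1+\dots+X_m)^\perp$. For $j\ge m$ we have $\dim(\mathcal K_m\cap\mathcal V_{F_j})\ge2j^2-m^2\ge j^2$. Different frequencies are orthogonal in time, so (3.2) yields

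$$\rho_m:=\int_0^1\|\mathbf P_{\mathcal K_m}S(s)h\|^2ds=\sum_j\frac{w_j}{2j^2}\operatorname{tr}(\mathbf P_{\mathcal K_m}\mathbf P_{\mathcal V_{F_j}})\ge\frac12\sqrt{r_m/r_1}.$$

Define $\Delta_{r_m}(s)=4r_m\rho_m^{-1}\mathbf P_{\mathcal K_m}S(s)h$ and $\Delta_0=0$, and interpolate linearly in $r$ between consecutive $r_m$. Since $|\Delta_{r_m}|_0\le8\sqrt{r_1r_m}\le\frac12$, the formula

$$B_r=(\tfrac12+r)\mathbf 1-\Delta_r$$

defines a location family with $|B_r|_0\le1$.

The function $\psi_r(s)=\langle\Delta_r(s),S(s)h\rangle$ takes values in $[0,\frac12]$ and has integral $4r$. With $c=\frac12+r$ we have $(c-\psi_r)^2\le c^2-c\psi_r$. Therefore

$$q(B_r)\le\tfrac12c(c-4r)\le\tfrac18-\tfrac r2=q(B_0)-\tfrac r2 ,$$

and (3.1) gives the first inequality.

For $r\le r_n$ the values of $\Delta_r$ lie in $\mathcal K_n$, so $\ell_n(B_r)=\ell_n((\frac12+r)\mathbf 1)$. By (2.1) and the spectral theorem, $t\mapsto\ell_n(\sqrt t\,\mathbf 1)$ is convex and nonincreasing. Thus the model rates $r_n$ at least as well as every smaller $r$.

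Under the additional assumption, $\ell_n(2\cdot\mathbf 1)<\ell_n(\mathbf 1)$ for large $n$. Convexity then makes this function strictly decreasing on $[0,1]$, which excludes every $r<r_n$. $\square$

A time-dependent $W$ can follow the flow and escape these examples. It still cannot detect all the spillover into weakly weighted modes.

**Theorem 3.4.** *For each $n$ there is a normalized advection plant such that every model of order $n$ has loss at least $1/(2100n)$ on some two-site family with $b$ measurable and $|b|_0\le1$.*

*Proof.* Let $\mathcal V$ be a $20n$-dimensional space of mean-zero functions supported in $(0,\frac12)$. Put $\delta=1/(40n)$ and $G=\frac12\mathbf 1\otimes\mathbf 1+\delta\mathbf P_{\mathcal V}$. The spaces

$$\mathcal K_s=\{v\in\mathcal V: W(s)S(s)v=W(s)S(s+\tfrac12)v=0\}$$

have dimension at least $18n$. They are kernels of measurable matrices, so $\mathbf P_{\mathcal K_s}$ is measurable. The operator $\int_0^1\mathbf P_{\mathcal K_s}ds$ has trace at least $18n$, hence a unit eigenvector $v\in\mathcal V$ with eigenvalue at least $0.9$. Put

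$$\Delta(s)=\mathbf P_{\mathcal K_s}v,\qquad b(s)=S(s)(\mathbf 1+\Delta(s))/\sqrt2 .$$

Then $Wb=WS(\frac12)b$, so both sites minimize $\ell_n$. At either site, $\Pi$ is unitarily equivalent to $G^{1/2}RG^{1/2}$ with $R=(I+\mathcal D\mathcal D^*)^{-1}$.

Since $S(\frac12)\mathcal V\subset\ker G$, at $r=\frac12$ we have $\mathcal D\mathcal D^*=\frac14\mathbf 1\otimes\mathbf 1$. There $\|\Pi\|=\frac25$ and $\|\Pi\|_1=\frac25+\frac12$.

At $r=0$, on $\mathbb R\mathbf 1\oplus\mathcal V$,

$$\mathcal D\mathcal D^*=\begin{pmatrix}1/4&w^*\\ w&\Gamma\end{pmatrix},\qquad w=\sqrt{\delta/8}\int_0^1\Delta\,ds,\qquad\operatorname{tr}\Gamma\le\frac\delta2\le\frac1{80}.$$

Hence $\langle(I+\Gamma)^{-1}w,w\rangle\ge\frac{80}{81}\cdot\frac{0.81\delta}8=\frac\delta{10}$. The Schur complement formula gives

$$\langle G^{1/2}RG^{1/2}\mathbf 1,\mathbf 1\rangle\ge\tfrac12\big(\tfrac54-\tfrac\delta{10}\big)^{-1}\ge\tfrac25+0.032\,\delta .$$

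Since $R\ge I-\mathcal D\mathcal D^*$, the trace over $\mathcal V$ is at least $\delta(20n-\frac1{80})=\frac12-0.0125\,\delta$. In both norms, the cost at $0$ therefore exceeds the cost at $\frac12$ by at least $0.0195\,\delta>1/(2100n)$. $\square$

## 4 Optimal rates of convergence

We now show that these orders are attained. Throughout this section the plant is normalized and $\beta\ge1$. The symbol $c_\alpha$ denotes constants depending only on $\alpha$. Put

$$\Sigma=LL^*+\int_0^1\mathcal O_s\mathcal O_s^*\,ds=\sum_i\lambda_i\,z_i\otimes z_i ,$$

with orthonormal $z_i$ and $\lambda_1\ge\lambda_2\ge\dots\ge0$. Then $\sum\lambda_i\le2$, so $\lambda_m\le2/m$. For $|B|_0\le\beta$,

$$LL^*\le\Sigma,\qquad\mathcal D_B\mathcal D_B^*\le\beta^2\Sigma,\qquad\|\mathcal D_B\|_2\le\beta. \tag{4.1}$$

First we compress the space $Z$. This resembles the output projection of [15]. The idea of preserving a cost up to an additive constant by spectral truncation is used for clustering in [6].

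**Lemma 4.1.** *Let $Q$ be an orthogonal projection whose range contains $z_1,\dots,z_{m-1}$, and put $\ell_Q(B)=\phi(QLL^*Q,Q\mathcal D_B\mathcal D_B^*Q)$. There is $\gamma$, independent of $B$, such that*

$$|\ell(B)-\ell_Q(B)-\gamma|\le8\beta^4/m\qquad\text{whenever }|B|_0\le\beta .$$

*Proof.* Write $\mathcal D=\mathcal D_B$ and $\eta=2/m$. By (4.1), $\|(I-Q)L\|^2\le\eta$ and $\|(I-Q)\mathcal D\|^2\le\beta^2\eta$. Hence

$$\|\mathcal D^*L-\mathcal D^*QL\|\le\beta\eta,\qquad\|(I+\mathcal D^*\mathcal D)^{-1}-(I+\mathcal D^*Q\mathcal D)^{-1}\|\le\beta^2\eta .$$

Both $\mathcal D^*L$ and $\mathcal D^*QL$ have nuclear norm at most $\beta$. By the second expression in (2.1), replacing $\mathcal D$ by $Q\mathcal D$ changes $\Pi(B)$ by at most $2\beta^2\eta+\beta^4\eta$ in nuclear norm. By the first expression, the resulting operator is

$$L^*Q(I+Q\mathcal D\mathcal D^*Q)^{-1}QL+L^*(I-Q)L .$$

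The last term is nonnegative, is independent of $B$, and has operator norm at most $\eta$. Take $\gamma$ to be its trace for the nuclear cost, and $\gamma=0$ for the operator norm. $\square$

**Theorem 4.2.** *For every normalized plant and every $n$, there is a model of order $n$ whose loss is at most $18\beta^4/n$ on every location family with $|B_r|_0\le\beta$.*

*Proof.* Let $Q$ project onto the span of $z_1,\dots,z_{n-1}$, and let $X_n$ be the span of $z_1,\dots,z_n$. Put

$$T_n=I,\quad C_n=0,\quad G_n=QLL^*Q+n^{-2}I,\quad W(s)=G_n^{-1/2}Q\mathcal O_s .$$

Then $\ell_n(B)=\phi(G_n,Q\mathcal D_B\mathcal D_B^*Q)$, which is within $1/n$ of $\ell_Q(B)$ by (2.2). Apply Lemma 4.1. $\square$

For projection models we need one subspace of $X$ that works at all times. The next lemma provides it by distributing the dimension over dyadic time scales, as is customary for $n$-widths [14].

**Lemma 4.3.** *Let $\widetilde X$ be a separable Hilbert space, and let $\mathcal N_s:\widetilde X\to Z$ be strongly measurable with $\|\mathcal N_s\|_2\le1$. For each $N\ge1$ there is a subspace $X^\circ\subset X$ of dimension at most $7N$ such that*

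$$[f,g]:=\int_0^1\langle\mathcal O_sf(s),\mathcal N_sg(s)\rangle\,ds$$

*satisfies $|[f,g]|\le c_\alpha N^{-\alpha}|f|_\alpha|g|_\alpha$ for all $\alpha\in(0,1]$, $f:[0,1]\to(X^\circ)^\perp$ and $g:[0,1]\to\widetilde X$.*

*Proof.* Equip $\mathcal H=H^1(0,1;\widetilde X)$ with the norm $(\|g(0)\|^2+\|g'\|_{L^2}^2)^{1/2}$. Define $\mathcal N:\mathcal H\to L^2(0,1;Z)$ by $(\mathcal Ng)(s)=\mathcal N_sg(s)$. Evaluation at $s$ satisfies $\mathrm{ev}_s\mathrm{ev}_s^*=(1+s)I$, so

$$\|\mathcal N\|_2^2=\int_0^1(1+s)\|\mathcal N_s\|_2^2\,ds\le\tfrac32 .$$

Let $(\mu_j,g_j)$ be orthonormal eigenpairs of $\mathcal N^*\mathcal N$. For $k\ge0$ put $\theta_k=2^k/N$ and $\mathcal H_k=\operatorname{span}\{g_j:\mu_j>\theta_k\}$.

Let $\mathcal S_0=\{s,1-s\}$. For $k\ge1$, let $\mathcal S_k$ consist of the $2^{k-1}$ hat functions of height one on the dyadic intervals of length $2^{1-k}$. Let $X^\circ$ be spanned by the eigenvectors of $\int_0^1\mathcal O_s^*\mathcal O_s\,ds$ with eigenvalue above $1/N$, together with the vectors

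$$\int_0^1\psi(s)\mathcal O_s^*\mathcal N_sg(s)\,ds,\qquad\psi\in\mathcal S_k,\ g\in\mathcal H_k,\ k\ge0. \tag{4.2}$$

Then

$$\dim X^\circ\le N+2\sum_j\sum_{k:\,2^k<N\mu_j}2^k\le N+4N\sum_j\mu_j\le7N .$$

Assume $|f|_\alpha,|g|_\alpha\le1$. Piecewise linear interpolation gives the uniformly convergent Faber–Schauder expansion

$$f=\sum_{k\ge0}f_k,\qquad f_k=\sum_{\psi\in\mathcal S_k}\psi\,v_\psi,\qquad v_\psi\perp X^\circ,\quad\|v_\psi\|\le2^{-k\alpha}.$$

Put $a_k^2=\sum_{\psi\in\mathcal S_k}\|v_\psi\|^2$. Since $\sum_{\psi\in\mathcal S_k}\psi\le1$, convexity and the choice of the eigenvectors give

$$\|\mathcal O_\cdot f_k\|_{L^2}\le\min\{2^{-k\alpha},N^{-1/2}a_k\}\le\sqrt2\,2^{-k\alpha}\min\{1,\theta_k^{1/2}\}. \tag{4.3}$$

By (4.2), $[f_k,\cdot]$ vanishes on $\mathcal H_k$. Let $d_k$ be the $L^2$-distance from $\mathcal N_\cdot g(\cdot)$ to $\mathcal N\mathcal H_k$. It follows that

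$$|[f,g]|\le\sum_k\|\mathcal O_\cdot f_k\|_{L^2}\,d_k. \tag{4.4}$$

Let $\alpha<1$. Always $d_k\le1$. If $\theta_k\le1$, let $\tilde g$ be the piecewise linear interpolant of $g$ on $\nu=\lceil\theta_k^{-1/2}\rceil$ equal intervals. Then $|g-\tilde g|_0\le\nu^{-\alpha}$ and $\|\tilde g\|_{\mathcal H}\le\sqrt2\,\nu^{1-\alpha}$, so

$$d_k\le\nu^{-\alpha}+\sqrt2\,\theta_k^{1/2}\nu^{1-\alpha}\le4\theta_k^{\alpha/2}.$$

Thus (4.3) and (4.4) yield two geometric series:

$$|[f,g]|\le4\sqrt2\,N^{-\alpha}\Big(\sum_{\theta_k\le1}\theta_k^{(1-\alpha)/2}+\sum_{\theta_k>1}\theta_k^{-\alpha}\Big)\le c_\alpha N^{-\alpha}.$$

Let $\alpha=1$. The derivatives $f_k'$ are the orthogonal Haar components of $f'$, and $\|f_k'\|_{L^2}^2=2^{k+1}a_k^2$ for $k\ge1$. Hence $\sum_{k\ge0}2^ka_k^2\le3$. Moreover $g\in\mathcal H$, and

$$\sum_k\frac{d_k^2}{\theta_k}\le\sum_j\langle g,g_j\rangle_{\mathcal H}^2\sum_{k:\,\theta_k\ge\mu_j}\frac{\mu_j}{\theta_k}\le2\|g\|_{\mathcal H}^2\le4 .$$

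By (4.3), (4.4) and the Cauchy–Schwarz inequality,

$$|[f,g]|\le N^{-1}\sum_k(2^{k/2}a_k)(\theta_k^{-1/2}d_k)\le2\sqrt3/N.\qquad\square$$

The cost is not quadratic in $B$. Its nonlinear part can nevertheless be absorbed into the space $\widetilde X$.

**Lemma 4.4.** *For each $N\ge1$ there is a subspace $X^\circ$ of dimension at most $7N$ such that every orthogonal projection $\mathbf P$ whose range contains $X^\circ$ satisfies*

$$|\ell(B)-\ell(\mathbf PB)|\le c_\alpha\beta^4N^{-\alpha}\qquad\text{whenever }0<\alpha\le1,\ |B|_\alpha\le\beta .$$

*Proof.* List the operators $LL^*$ and $\sqrt{\lambda_i\lambda_j}\,z_i\otimes z_j$ as a sequence $(\mathcal J_k)$. Then $\sum\|\mathcal J_k\|^2\le5$. Take $X^\circ$ from Lemma 4.3 with

$$\widetilde X=\ell^2(X),\qquad\mathcal N_s(x_k)_k=5^{-1/2}\sum_k\mathcal J_k\mathcal O_sx_k .$$

For $\mathcal J=\sum\xi_k\mathcal J_k$ and $f$ with values in $(X^\circ)^\perp$, that lemma with $g=(\xi_kb)_k$ gives

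$$\Big|\int_0^1\langle\mathcal O_sf,\mathcal J\mathcal O_sb\rangle\,ds\Big|\le c_\alpha N^{-\alpha}\|\xi\|_{\ell^2}|f|_\alpha|b|_\alpha. \tag{4.5}$$

It suffices to estimate $\operatorname{tr}\Theta(\Pi(B')-\Pi(B))$, where $B'=\mathbf PB$ and $\Theta$ is the identity or a rank-one orthogonal projection. Put $R=(I+\mathcal D_B\mathcal D_B^*)^{-1}$ and define $R'$ likewise. Then

$$R'-R=R'\big(\mathcal D_{B-B'}\mathcal D_B^*+\mathcal D_{B'}\mathcal D_{B-B'}^*\big)R .$$

With $\mathcal J=RL\Theta L^*R'$ and $f_i=(I-\mathbf P)b_i$, we obtain

$$\operatorname{tr}\Theta(\Pi(B')-\Pi(B))=\sum_i\int_0^1\langle\mathcal O_sf_i,\ \mathcal J^*\mathcal O_sb_i+\mathcal J\mathcal O_s\mathbf Pb_i\rangle\,ds. \tag{4.6}$$

Douglas' lemma [5] states that $AA^*\le c^2\Sigma$ implies $A=\Sigma^{1/2}A_0$ with $\|A_0\|\le c$. By (4.1), $L=\Sigma^{1/2}L_0$ and $\mathcal D_B=\Sigma^{1/2}D_0$, with $\|L_0\|\le1$ and $\|D_0\|\le\beta$. Therefore

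$$RL=L-\mathcal D_B\mathcal D_B^*RL=\Sigma^{1/2}(L_0-L_1),\qquad L_1=D_0\mathcal D_B^*RL .$$

Here $\|L_1\|_2\le\beta$, because $\|\mathcal D_B^*R\|\le1$. Similarly, $R'L=\Sigma^{1/2}(L_0-L_1')$ with $\|L_1'\|_2\le\beta$.

If $\Theta=I$, it follows that $\mathcal J=LL^*+\Sigma^{1/2}A\Sigma^{1/2}$ with $\|A\|_2\le3\beta^2$. If $\Theta$ has rank one, then $\mathcal J=\Sigma^{1/2}A\Sigma^{1/2}$ with $\|A\|_2\le4\beta^2$. In both cases $\mathcal J$ and $\mathcal J^*$ have the form $\sum\xi_k\mathcal J_k$ with $\|\xi\|_{\ell^2}\le4\beta^2$. Insert (4.5) into (4.6) and use $\sum_i|f_i|_\alpha|b_i|_\alpha\le\beta^2$. $\square$

**Theorem 4.5.** *For every normalized plant and every $n$, there is a projection model of order $n$ with the following property. For all $\alpha\in(0,1]$, its loss is at most $c_\alpha\beta^4n^{-\alpha}$ on every location family with $|B_r|_\alpha\le\beta$.*

*Proof.* We may assume $n\ge7$. Let $X_n$ be an $n$-dimensional space containing the space $X^\circ$ of Lemma 4.4 for $N=\lfloor n/7\rfloor$. Let $Q$ be as in the proof of Theorem 4.2, and identify $QZ$ isometrically with a hyperplane of $X_n$.

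The operators $\Phi(s)=Q\mathcal O_s|_{X_n}$ are singular, so they lie in the closure of the path-connected group $GL^+(X_n)$. Approximate $\Phi$ in $L^2$ by a step function with values in this group, and join the values by paths on short intervals. One of these paths may pass through a prescribed element at time $\sigma$. We obtain a continuous $\Psi:[0,1]\to GL^+(X_n)$ with

$$\int_0^1\|\Psi-\Phi\|^2ds\le n^{-2},\qquad\Psi(\sigma)=(QLL^*Q+n^{-2}I)^{1/2}.$$

Put $T_n(t,s)=\Psi(t)^{-1}\Psi(s)$, $C_n=0$ and $G_n=\Psi(1)^*\Psi(1)$. For this plant $\mathcal O_{n,s}^*\mathcal O_{n,t}=\Psi(s)^*\Psi(t)$, so

$$\ell_n(B)=\phi\Big(\Psi(\sigma)\Psi(\sigma)^*,\ \int_0^1(\Psi\mathbf P_nB)(\Psi\mathbf P_nB)^*ds\Big).$$

By (2.2), $|\ell_n(B)-\ell_Q(\mathbf P_nB)|\le(1+3\beta^2)/n$. Now apply Lemma 4.1 to $\mathbf P_nB$, and then Lemma 4.4. $\square$

Together with Section 3, this determines the optimal worst-case rates.

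**Corollary 4.6.** *Let $\mathcal R_n(\alpha)$ be the supremum over normalized plants, of the infimum over projection models of order $n$, of the supremum of the loss over location families with $|B_r|_\alpha\le1$. Then*

$$\tfrac1{40}\,n^{-\alpha}\le\mathcal R_n(\alpha)\le c_\alpha n^{-\alpha},\qquad0\le\alpha\le1 .$$

*For time-independent families, the corresponding quantity lies between $1/(4n+1)$ and $c_1/n$. If $\alpha=0$ and all models of order $n$ are allowed, it lies between $1/(2100n)$ and $18/n$.*

The models of Theorem 4.5 need not form an admissible sequence. For a class of plants that includes those of Section 3, admissibility does not reduce the rate.

**Theorem 4.7.** *Consider a normalized plant with $C=0$. Assume that $V(s)=T(1,s)^*$ is strongly continuous, and that each $V(s)$ is injective with dense range. For each $\alpha\in(0,1]$ there is an admissible sequence whose $n$-th model has loss at most $c_\alpha\beta^4n^{-\alpha}$ on every location family with $|B_r|_\alpha\le\beta$.*

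*Proof.* Here we may take $Z=X$ and $\mathcal O_s=G^{1/2}V(s)^*$, and assume $N=\lfloor n/16\rfloor\ge1$. Fix an orthonormal basis $(x_j)$ of $X$. Let $Q$ project onto the span of $z_1,\dots,z_{N-1},x_1,\dots,x_N$. With $X^\circ$ from Lemma 4.4, put

$$E=G^{1/2}QX+\operatorname{span}\{x_1,\dots,x_N\},\qquad X'=X^\circ+E+V(\sigma)E .$$

Choose $X''\perp X'$ of dimension $3N>\dim E$, and put $X_n=X'\oplus X''$. Then $\dim X_n\le16N$. Let $\mathbf P'$ and $\mathbf P''$ be the projections onto the two summands.

We store in $X''$ the norm that $V(s)$ loses under $\mathbf P'$. For a continuous family of isometries $\iota(s):E\to X''$, to be chosen below, define on $E$

$$\Lambda(s)=\big(\mathbf P_EV(s)^*(I-\mathbf P')V(s)|_E\big)^{1/2},\qquad V_n(s)=\mathbf P'V(s)+\iota(s)\Lambda(s).$$

Then $\|V_n(s)e\|=\|V(s)e\|$, so $V_n(s)$ is injective. Also $V_n(s)=V(s)|_E$ for $s\in\{\sigma,1\}$.

The spaces $V_n(s)E$ vary continuously. Hence there are continuous isometries from $X_n\ominus E$ onto $X_n\ominus V_n(s)E$, equal to the identity at $s=1$. Use them to extend $V_n(s)$ to an invertible operator $\widehat V(s)$ on $X_n$, and set

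$$T_n(t,s)^*=\widehat V(s)\widehat V(t)^{-1},\qquad C_n=0,\qquad G_n=G^{1/2}QG^{1/2}|_{X_n}.$$

We first check admissibility. We have $\|G_n\mathbf P_n-G\|_1=\|(I-Q)G^{1/2}\|_2^2\to0$. The operator $T_n(t,s)^*$ maps $V_n(t)e$ to $V_n(s)e$ and is isometric between the orthogonal complements. Since $V(s)=T(t,s)^*V(t)$, its norm is at most $\lambda$.

For $e$ in the span of the $x_j$ and large $n$,

$$\|V_n(s)e-V(s)e\|\le2\|(I-\mathbf P')V(s)e\|\to0 .$$

Thus $T_n(t,s)^*\mathbf P_n\to T(t,s)^*$ on the dense set of vectors $V(t)e$, and hence strongly. In particular $T_n(t,s)\mathbf P_n\to T(t,s)$ weakly. Moreover, $T_n(t,s)V_n(s)e$ lies in $V_n(t)E$, and for $e'\in E$,

$$\langle T_n(t,s)V_n(s)e,V_n(t)e'\rangle=\langle V(s)e,V(s)e'\rangle=\langle T(t,s)V(s)e,V(t)e'\rangle .$$

So $\|T_n(t,s)V_n(s)e\|\le\|T(t,s)V(s)e\|$. This turns weak convergence into strong convergence on the dense set of vectors $V(s)e$, and hence on $X$.

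It remains to choose $\iota$. In computing $\ell_n$ we may replace $\mathcal O_{n,s}$ by

$$\Psi(s)=QG^{1/2}V_n(s)^*=Q\mathcal O_s\mathbf P'+A(s)\iota(s)^*\mathbf P'',\qquad A(s)=QG^{1/2}\Lambda(s).$$

Here $\Psi(\sigma)\Psi(\sigma)^*=QLL^*Q$, and $\|A(s)\|=\|(I-\mathbf P')\mathcal O_s^*Q\|\le1$.

Compose one isometry $E\to X''$ with all signed permutations of an orthonormal basis of $X''$. Over this finite list, $\iota$ has mean zero, and $\iota^*y\otimes\iota^*y$ has mean $\|y\|^2I/(3N)$ for $y\in X''$. Let $\iota(s)$ run periodically through the list, spending equal time on each member. As the period tends to zero, for continuous $b:[0,1]\to X_n$,

$$\int_0^1\Psi b\otimes\Psi b\,ds-\int_0^1Q\mathcal O_s\mathbf P'b\otimes Q\mathcal O_s\mathbf P'b\,ds\ \longrightarrow\ \frac1{3N}\int_0^1\|\mathbf P''b\|^2AA^*ds .$$

By equicontinuity, the convergence is uniform on $\{|b|_\alpha\le1\}$, which is compact in $C([0,1];X_n)$. The set of isometries $E\to X''$ is path-connected because $\dim X''>\dim E$. We may therefore make $\iota$ continuous by changing it on a set of small measure. With a short enough period, the left side then has norm at most $|b|_\alpha^2/N$ for all $b$.

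Summing over the columns of $\mathbf P_nB$ and using (2.2), we get $|\ell_n(B)-\ell_Q(\mathbf P'B)|\le\beta^2/N$. Lemmas 4.1 and 4.4 complete the proof. $\square$

These constructions use the exact evolution operator. They determine the necessary dimension, and we make no claim about the cost of computing the models.

## 5 Loss of observation locations for the Kalman filter and smoother

Let $M$ be a mild evolution operator whose adjoint is also strongly continuous in each variable. Consider

$$x(t)=M(t,0)x_0+\int_0^tM(t,s)D(s)\,dw(s),\qquad dy(t)=H(t)x(t)\,dt+dv(t).$$

Here $D$ and $H$ are bounded and strongly measurable, and $x_0\sim N(0,P_0)$ with $P_0$ nuclear. The processes $w$ and $v$ are finite-dimensional standard Wiener processes, and $x_0,w,v$ are independent.

Let $P(\tau|1)$ be the error covariance of the optimal estimate of $x(\tau)$ from the observations on $[0,1]$. The case $\tau=1$ is the filter, and $\tau<1$ is the smoother.

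**Theorem 5.1.** *Put $T(t,s)=M(1-s,1-t)^*$, $C(t)=D(1-t)^*$, $G=P_0$, $B(s)=H(1-s)^*$ and $\sigma=1-\tau$. Then $P(\tau|1)=\Pi(B)$. Hence, for each fixed $\tau$, the results of Sections 3 and 4 hold for observation locations, with their hypotheses imposed on this dual plant.*

*Proof.* The Itô isometry gives

$$\mathbf E\langle x(1-s),h\rangle\langle x(1-t),k\rangle=\langle\mathcal O_sh,\mathcal O_tk\rangle .$$

All variables are jointly Gaussian, so the optimal estimate of $\langle x(\tau),h\rangle$ is the best one of the form $\int_0^1\langle u(1-t),dy(t)\rangle$. Its mean square error is $\|Lh-\mathcal D_Bu\|^2+\|u\|^2$, and the minimum over $u$ is $\langle\Pi(B)h,h\rangle$.

The same calculation applies to finite-dimensional models, whose output operator is $H(t)W(1-t)^*$. Sections 3 and 4 were proved for arbitrary $\sigma$. $\square$

Under this duality, admissible sequences satisfy the assumptions on the approximations in [16, Theorem 6.4].

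## 6 Application

We return to the example of [16, Section 7], rescaled to the unit cube and the unit time interval. The concentration $c$ and the emission rate $e$ satisfy

$$\partial_tc=-v_x\partial_xc-v_y\partial_yc+\partial_z(K(z)\partial_zc)+e,\qquad e(t)=\frac{e_b(t)}{e_b(s)}\,e(s).$$

The boundary conditions are periodic in $x,y$ and of Neumann type in $z$. There is no model noise, and a known deposition term does not affect covariances. We assume that $K\in C^1[0,1]$ is positive, and that $e_b$ is continuous and positive on the closed space-time domain. Observation operators are measured by $|H^*|_\alpha$.

**Corollary 6.1.** *Fix $\tau\in[0,1]$.*

1. *For every nuclear $P_0$ and every $\alpha\in(0,1]$, there is an admissible sequence with loss $O(n^{-\alpha})$, uniformly over observation families with a given bound on $|H_r^*|_\alpha$.*
2. *If $v_x=\pm1$, the lower bounds of Theorems 3.2–3.4 hold for this system with suitable finite-rank $P_0$.*

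*Proof.* The evolution operator $M$ of $(c,e)$ is block triangular. Its diagonal entries are a normal semigroup and an invertible multiplication operator, and both $M$ and $M^*$ are strongly continuous. By the spectral theorem, the diagonal entries and their adjoints are injective. Hence $V(s)=M(1-s,0)$ is injective with dense range. Statement 1 follows from Theorems 4.7 and 5.1 after normalization.

The states $(f(x),0)$ form an invariant copy of $L^2(\mathbb R/\mathbb Z)$, on which $M$ acts by translation. Take $P_0$ and $H_r^*$ with ranges in this copy. Up to a reflection of $x$, the true costs are then those of Section 3. The proofs there use two facts about a model: the kernel of $W(s)$ has codimension at most $n$, and the cost has the form (2.1). Both remain true on this subspace. $\square$

For stationary sensors that average over translates of a box of fixed size, statement 1 applies with $\alpha=1$. The loss is then $O(1/n)$, however slowly the eigenvalue tails of $P_0$ decay. If the box moves along uniformly Lipschitz paths, its indicator function is $\frac12$-Hölder in $L^2$, and the loss is $O(n^{-1/2})$. The sensors in statement 2 have general $L^2$ weights, and we do not claim that these two rates are sharp for box averages alone.
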